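\documentclass{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\z{{\bf z}}
\def\w{{\bf w}}
\def\u{{\bf u}}
\def\tx{\tilde{\bf x}}
\def\ty{\tilde{\bf y}}
\def\tz{\tilde{\bf z}}
\def\tw{\tilde{\bf w}}
\def\T{{\mathcal T}}

\begin{document}

\title{A Short Proof of the Equivalence Between Inhomogeneous Quartic
Optimization and Multilinear Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Quartic and Multilinear Optimization}
\institute{}
\maketitle

\begin{abstract}
In this paper, we simplify the proof of a theorem of Chen, Chen, Wang and Fan:
a quartic polynomial with concave homogenization has the same minimum on the
unit sphere as its multilinear function has on four copies of the sphere. The
existing argument passes through an auxiliary bi-quadratic problem and needs
two algebraic identities. We use one identity and no auxiliary problem. The
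identity shows that the map $(\x,\y,\z,\w)\mapsto(\x,\z,\x,\z)$ preserves
optimality, and the square of this map makes all four blocks equal. Concavity
is required only of the polynomial itself, and only on the unit ball. As an
application, an exact multilinear model is obtained for the discretized
Bose--Einstein condensate problem.
\keywords{Polynomial optimization \and Multilinear optimization \and
Symmetric tensor \and Unit sphere}
\end{abstract}

\section{Introduction}\label{sec1}

This paper concerns the inhomogeneous polynomial optimization problem
\begin{equation}\label{e1}
\min_{\x\in\mathbb{R}^n}~f(\x)\qquad\textup{s.t.}\quad\|\x\|=1,
\end{equation}
where $f$ is an arbitrary real polynomial of degree at most four. Such problems
appear, for instance, when the ground state of a Bose--Einstein condensate
(BEC) is computed on a grid. To solve (\ref{e1}) by block updates, one replaces
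$f$ by a symmetric function $F(\x,\y,\z,\w)$ that is affine in each block and
satisfies $F(\x,\x,\x,\x)=f(\x)$. Minimizing $F$ over four unit spheres is a
multilinear optimization problem (MOP). The main theorem of Chen, Chen, Wang
and Fan \cite[Theorem 1]{CCWF} states that the MOP and (\ref{e1}) have equal
optimal values whenever the homogenization of $f$ is concave.

Results of this kind were first obtained for homogeneous polynomials. In their
work on hypergraph matching, Nguyen, Gautier and Hein
\cite[Lemma 3.3 and Theorem 3.4]{NGH} proved the equivalence for maximizing a
convex quartic form over any compact set. After a change of sign, their result
contains \cite[Theorem 1]{CCWF}. Chen, He, Li and Zhang \cite{CHLZ} studied
related classes of tensors, which reduce to the convex forms in order four, and
Chen, He, Wang and Zhou \cite{CHWZ} based an alternating minimization method on
the homogeneous equivalence. For cubic forms, Nguyen {\it et al}.
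\cite[Theorem 3.3]{NTGH} observed that the Hessian has to be semidefinite only
at feasible points. Recently, Chen, Chen and Qi \cite[Theorem 7]{CCQ} showed
how to recover optimal solutions of a bi-quadratic problem from those of its
multilinear model.

The simplest proof of the quartic equivalence that we know is the one given in
both \cite{NGH} and \cite{CCWF}.\footnote{We have not been able to examine the
proofs in \cite{CHLZ,CHWZ}.} It inserts the problem of minimizing
$F(\x,\x,\y,\y)$ between (\ref{e1}) and the MOP. One identity compares this
problem with (\ref{e1}), a second compares it with the MOP, and the three
optimal values are then chained together.

In this paper, we show that the first identity, the intermediate problem and
the chain can all be removed. The identity that remains is found in \cite{NGH},
and the idea of evaluating it at an optimal solution is found in the proof of
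\cite[Theorem 7]{CCQ}. What we add is that, for a fully symmetric tensor, the
resulting optimal solution can be reordered and fed back into the same step,
which finishes the proof. We also weaken the assumption to concavity of $f$ on
the unit ball. No result of the cited papers is used.

Section \ref{sec2} fixes the notation, Section \ref{sec3} proves the
equivalence, and Section \ref{sec4} applies it to the BEC problem.

\section{Preliminary}\label{sec2}

Vectors are written in bold, $\|\cdot\|$ is the Euclidean norm, and
$\mathbb{D}=\{\x\in\mathbb{R}^n\mid\|\x\|=1\}$. Let $\mathbf{S}^{4,n+1}$ be the
space of real symmetric fourth-order tensors with indices in $\{0,1,\ldots,n\}$.
For $\T\in\mathbf{S}^{4,n+1}$ and
${\bf p},{\bf q},{\bf r},{\bf s}\in\mathbb{R}^{n+1}$, write
$$
\T{\bf p}{\bf q}{\bf r}{\bf s}=\sum_{i,j,k,l=0}^n\T_{ijkl}\,p_iq_jr_ks_l,
$$
with powers standing for repeated factors. This expression is linear in each
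factor and does not depend on their order. Hence a product following $\T$ may
be expanded as if the vectors were commuting variables, with $\T$ applied term
by term.

\section{The quartic problem and its multilinear model}\label{sec3}

\subsection{Homogenization}

For $\x\in\mathbb{R}^n$, let $\tx=(1,\x^\top)^\top$. Let
$\T_f\in\mathbf{S}^{4,n+1}$ be the coefficient tensor of the quartic form
$x_0^4f(\x/x_0)$, so that $f(\x)=\T_f\tx^4$. Every tensor in
$\mathbf{S}^{4,n+1}$ arises in this way. The MOP associated with (\ref{e1}) is
\begin{equation}\label{e2}
\min~F(\x,\y,\z,\w):=\T_f\tx\ty\tz\tw
\qquad\textup{s.t.}\quad\x,\y,\z,\w\in\mathbb{D}.
\end{equation}
It has an optimal solution because $\mathbb{D}$ is compact.

\subsection{The equivalence under spherical constraints}

In \cite[Theorem 1]{CCWF}, the form ${\bf p}\mapsto\T_f{\bf p}^4$ is assumed to
be concave on $\mathbb{R}^{n+1}$. Since $f$ is the restriction of this form to
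the hyperplane $p_0=1$, that assumption implies the following one:
$$
{\bf (C)}:\quad f\mbox{ is concave on the closed unit ball of }\mathbb{R}^n.
$$
Equivalently, $\nabla^2f$ is negative semidefinite on the ball. Thus the next
theorem contains \cite[Theorem 1]{CCWF}.

\begin{theorem}\label{thm1}
Let $f$ satisfy {\bf (C)}. Then
$$
\min_{\x\in\mathbb{D}}f(\x)=\min_{\x,\y,\z,\w\in\mathbb{D}}F(\x,\y,\z,\w).
$$
\end{theorem}

\begin{proof}
Let $(\x,\y,\z,\w)$ be any optimal solution of (\ref{e2}), with value $m$. The
second derivative of $f$ at the point $(\x+\y)/2$ of the ball, in the direction
$\z-\w$, is $3\T_f(\tx+\ty)^2(\tz-\tw)^2$. It is nonpositive by {\bf (C)}, and
the same holds with the two pairs exchanged. Expanding by the rule
$(a+b)(c-d)+(a-b)(c+d)=2ac-2bd$, we obtain
\begin{equation}\label{e3}
\begin{aligned}
0&\geq\tfrac12\T_f\big[(\tx+\ty)^2(\tz-\tw)^2+(\tx-\ty)^2(\tz+\tw)^2\big]\\
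&=\T_f\big[(\tx^2+\ty^2)(\tz^2+\tw^2)-4\tx\ty\tz\tw\big]\\
&=\T_f\tx^2\tz^2+\T_f\tx^2\tw^2+\T_f\ty^2\tz^2+\T_f\ty^2\tw^2-4m.
\end{aligned}
\end{equation}
The first four terms of the last line are feasible values of (\ref{e2}). None
is below $m$, so all equal $m$. In particular, $(\x,\z,\x,\z)$ is optimal.
Thus the map that repeats the first and third blocks preserves optimality.
Apply it twice:
$$
(\x,\y,\z,\w)\ \longmapsto\ (\x,\z,\x,\z)\ \longmapsto\ (\x,\x,\x,\x).
$$
Hence $f(\x)=m\leq F(\u,\u,\u,\u)=f(\u)$ for all $\u\in\mathbb{D}$. \qed
\end{proof}

\begin{remark}\label{rem1}
The proof also recovers solutions. It shows that the first block of any optimal
solution of (\ref{e2}) solves (\ref{e1}), and by symmetry so does every block.
If $\nabla^2f$ is negative definite on the ball, the blocks even coincide.
Indeed, equality holds in (\ref{e3}), so both second derivatives vanish, which
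gives $\x=\y$ and $\z=\w$. The same reasoning for $(\x,\z,\y,\w)$ gives $\x=\z$.
\end{remark}

\begin{remark}
The proof is unchanged if $\mathbb{D}$ is any nonempty compact set and
$\nabla^2f$ is negative semidefinite at $(\x+\y)/2$ for all
$\x,\y\in\mathbb{D}$. It therefore also proves \cite[Theorem 3.4]{NGH}.
\end{remark}

\section{Application to the BEC problem}\label{sec4}

The discretized BEC energy considered in \cite{CCWF} is
\begin{equation}\label{e4}
f(\x)=\frac{\theta}{2}\sum_{i=1}^nx_i^4+\x^\top B\x,
\end{equation}
with $\theta>0$ and $B=(b_{ij})$ symmetric. Up to permutations of indices, the
only entries of $\T_f$ that can be nonzero are $(\T_f)_{iiii}=\theta/2$ and
$(\T_f)_{00ij}=b_{ij}/6$, where $1\leq i,j\leq n$. Therefore
\begin{equation}\label{e5}
F(\x,\y,\z,\w)=\frac{\theta}{2}\sum_{i=1}^nx_iy_iz_iw_i+Q_B(\x,\y,\z,\w),
\end{equation}
where
$$
Q_B(\x,\y,\z,\w)=\tfrac16\big(\x^\top B\y+\x^\top B\z+\x^\top B\w
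+\y^\top B\z+\y^\top B\w+\z^\top B\w\big).
$$
The homogenization of (\ref{e4}) is not concave for any $B$, because it equals
$\frac{\theta}{2}\sum_ip_i^4$ on the hyperplane $p_0=0$. The usual remedy is a
shift that is constant on the sphere \cite{KM,NGH}. Under the weaker assumption
{\bf (C)}, it is enough to shift the matrix $B$. Below, $I$ is the identity
matrix and $\lambda_{\max}(B)$ is the largest eigenvalue of $B$.

\begin{corollary}\label{cor1}
Let $f$ be given by (\ref{e4}), and let $\alpha\geq3\theta+\lambda_{\max}(B)$.
Then
$$
\min_{\x\in\mathbb{D}}f(\x)
=\alpha+\min_{\x,\y,\z,\w\in\mathbb{D}}(F-\alpha Q_I)(\x,\y,\z,\w),
$$
and every block of a minimizer on the right is a minimizer on the left.
\end{corollary}

\begin{proof}
Let $g(\x)=f(\x)-\alpha\|\x\|^2$. Then $g=f-\alpha$ on $\mathbb{D}$, and the
multilinear function of $g$ is $F-\alpha Q_I$ by (\ref{e5}). For $\|\x\|\leq1$,
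$$
\nabla^2g(\x)=6\theta\,{\rm diag}(x_1^2,\ldots,x_n^2)+2B-2\alpha I
\preceq\big(6\theta+2\lambda_{\max}(B)-2\alpha\big)I\preceq0.
$$
Now apply Theorem \ref{thm1} and Remark \ref{rem1} to $g$. \qed
\end{proof}

\begin{remark}
It matters that the shifted multilinear function is symmetric. In
\cite[Theorem 3]{CCWF}, it is asserted that
$$
f_\alpha(\x)=f(\x)-\alpha\|\tx\|^4\quad\mbox{and}\quad
F_\alpha=F-\alpha\langle\tx,\ty\rangle\langle\tz,\tw\rangle
$$
have equal minima on $\mathbb{D}$ and $\mathbb{D}^4$ once $\alpha$ is at least
the Frobenius norm of $\T_f$. The function $F_\alpha$ is not symmetric, so
\cite[Theorem 1]{CCWF} does not apply to it, and the assertion is in fact
false. Let $B$ in (\ref{e4}) be positive definite, for example $B=I$, and let
$\x$ solve (\ref{e1}). By (\ref{e5}), for every $\alpha$,
$$
F_\alpha(\x,\x,-\x,-\x)=f(\x)-\tfrac43\x^\top B\x-4\alpha
<f(\x)-4\alpha=\min_{\u\in\mathbb{D}}f_\alpha(\u).
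$$
Corollary \ref{cor1} provides an exact model in its place.
\end{remark}

\end{document}
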